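# Rigidity and flexibility of mappings with second-order cone Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar function $f$ induces a mapping $f^{\rm soc}$ of $\mathbb R^n$ through the spectral decomposition associated with the second-order cone. The Jacobians of all these mappings lie in one $(n+1)$-dimensional set $\mathcal J$ of symmetric matrices. We ask whether this property characterizes them. For $n\ge4$, we show that a piecewise continuously differentiable mapping of $\mathbb R^n$ with Jacobian in $\mathcal J$ is either a translate of some $f^{\rm soc}$ or a planar limiting case. For Lipschitz mappings with Jacobian in $\mathcal J$ almost everywhere, this fails for every $n\ge3$: there are nonzero examples with compact support. For $n\ge5$, we determine which linear mappings are limits of such mappings with bounded Lipschitz constants.

**Key words.** Second-order cone – Vector-valued function – Differential inclusion – Liouville theorem – Convex integration

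## 1. Introduction

Let $\mathcal K^n=\{(t,y)\in\mathbb R\times\mathbb R^{n-1}:\|y\|\le t\}$, $n\ge3$, be the second-order cone (SOC). A point $x=(t,y)$ has spectral values $\lambda_\pm=t\pm\|y\|$. A function $f:\mathbb R\to\mathbb R$ acts on it by

$$f^{\rm soc}(x)=\tfrac12f(\lambda_-)(1,-w)+\tfrac12f(\lambda_+)(1,w),\tag{1}$$

where $w$ is a unit vector with $y=\|y\|w$. Chen, Chen and Tseng [2] proved that Lipschitz continuity, differentiability and semismoothness pass from $f$ to $f^{\rm soc}$. By [2, Prop. 4], whose formula goes back to [7], the Jacobian of $f^{\rm soc}$ belongs, wherever it exists, to

$$\mathcal J:=\left\{\begin{bmatrix}b&cw^T\\ cw&aI+(b-a)ww^T\end{bmatrix}:\ a,b,c\in\mathbb R,\ \|w\|=1\right\}.\tag{2}$$

This set occurs twice more in [2]. It consists of the matrices used in [2, Lemma 1] to reduce $f^{\rm soc}$ to a matrix function, and it contains the limiting Jacobians described in [2, Lemma 4].

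In this paper we study the converse. Call $F:\mathbb R^n\to\mathbb R^n$ a *solution* if it is locally Lipschitz and $\nabla F(x)\in\mathcal J$ for almost every (a.e.) $x$. No relation between $w$ and $x$ is imposed. There are two evident families of solutions:

$$F(x)=f^{\rm soc}(x-\bar x)+\bar z,\tag{3}$$

$$F(x)=ax+g_+(\langle e_+,x\rangle)e_++g_-(\langle e_-,x\rangle)e_-+\bar z.\tag{4}$$

Here $f$ and $g_\pm$ are locally Lipschitz, and $e_\pm=(1,\pm w)/\sqrt2$ for a fixed unit vector $w$. The planar family (4) corresponds to moving the axis of the cone to infinity. Are there other solutions?

The answer depends on regularity. For $n\ge4$, every piecewise $C^1$ solution has the form (3) or (4) (Prop. 1). On the other hand, for $n\ge3$, the gradient of any smooth compactly supported function of $(t,\|y\|)$ is a uniform limit of compactly supported solutions with bounded Lipschitz constants (Prop. 2). For $n\ge5$, the linear limits of uniformly Lipschitz solutions are exactly the matrices obtained from (2) by making the upper left entry arbitrary (Prop. 3).

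Later work on $f^{\rm soc}$ and its Jordan-algebraic extension, such as [10, 15], computes Jacobians from the function. To our knowledge the converse has not been considered. Its model is Liouville's theorem on conformal mappings, which, unlike Prop. 1, remains true for Lipschitz mappings [14]. The contrast that we find is closer to the one in the two-well problem [5, 11].

Several ideas below are borrowed. It is classical that a multiple eigenvalue of a smooth Hessian produces umbilical leaves [4]; Lemma 2 obtains such leaves without third derivatives. Lemma 4 follows the idea of the cylinder theorem [8]. Sec. 5 uses the oscillations of convex integration [12], Kirchheim's Baire category argument [11], and packings by balls reminiscent of [9]. Oscillation between two matrices of $\mathcal J$ cannot leave $\mathcal J$ when $n\ge4$ (Lemma 1). The additional device in Sec. 5 is a repeated change of axis.

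Throughout, $d:=n-1$, $e:=(1,0,\dots,0)$, and $F=(u,V)$ with $u$ scalar. Norms are Euclidean, $|D|$ is the Lebesgue measure of $D$, $1_D$ is its indicator function, and $\mathcal H^{k}$ is Hausdorff measure. The measure theory that we use can be found in [6].

## 2. Basic properties

With $\beta=b-a$, $P=\beta+c$ and $Q=\beta-c$, a matrix $X\in\mathcal J$ reads

$$X=aI+S,\qquad S=Pe_+e_+^T+Qe_-e_-^T=\begin{bmatrix}\beta&cw^T\\ cw&\beta ww^T\end{bmatrix}.\tag{5}$$

The set $\mathcal J$ is closed. It is the union of the linear spaces $\mathcal J_w$ obtained by fixing $w$. Since

$$(n-2)a=\operatorname{tr}X-2X_{11},\tag{6}$$

both $a$ and $S$ depend linearly on $X$. If $S\ne0$, then $(w,P,Q)$ is unique up to replacement by $(-w,Q,P)$, and locally it depends continuously on $X$. For a solution $F$, the same letters denote the parameters of $\nabla F$. For $F=f^{\rm soc}$ and $y\neq0$, they are [2, Prop. 4]

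$$w=\frac y{\|y\|},\quad a=\frac{f(\lambda_+)-f(\lambda_-)}{\lambda_+-\lambda_-},\quad a+P=f'(\lambda_+),\quad a+Q=f'(\lambda_-).\tag{7}$$

**Lemma 1.** *Let $n\ge4$ and let $X$ be as in (5) with $S\ne0$. If $X'\in\mathcal J$ and $X'-X=\tau\nu\nu^T\ne0$, then $\nu$ is parallel to $e_+$ or $e_-$.*

*Proof.* If $X'\in\mathcal J_w$, then $a'-a$ is an eigenvalue of $X'-X$ of multiplicity at least two. Hence $a'=a$, and the claim follows.

Otherwise $S'\ne0$ and $w'\ne\pm w$. Let $W$ be the three-dimensional span of $e_\pm,e'_\pm$. Both matrices preserve $W$ and are scalar on $W^\perp\ne\{0\}$. If $a'\ne a$, then $\nu\in W^\perp$, so $X=X'$ on $W$. This contradicts (6) applied in $W$. Thus $a'=a$ and $S'-S=\tau\nu\nu^T$. By (6), $\nu$ lies on the cone $\{|t|=\|y\|\}$ in $W$.

Vectors $v$ on at most five distinct lines of this cone give linearly independent matrices $vv^T$. Indeed, a product of two linear forms can be made to vanish on any four of the lines and not on the fifth. So at most one of $P,Q,P',Q'$ is nonzero, a contradiction. $\square$

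We call a locally Lipschitz $F$ *piecewise $C^1$* if there is a closed set $N$ with $\mathcal H^{n-1}(N)=0$ whose complement is covered by countably many open sets of the following kind. The $j$th set is divided by a $C^1$ hypersurface $H_j$ into two sides, and $F$ is $C^1$ up to $H_j$ on each side. Examples are all $C^1$ mappings, the projection onto $\mathcal K^n$ and, by stratification, all locally Lipschitz semialgebraic mappings.

A curve is *generic* if it misses $N$ and is nowhere tangent to any $H_j$. In any $C^1$ coordinate system, a.e. coordinate line is generic. To see this, project along the lines and apply Sard's theorem to the projection of each $H_j$.

We also need Nečas's inequality [13]. If $\tau$ is square integrable on a ball and has mean $\bar\tau$, then $\|\tau-\bar\tau\|_{L^2}\le C\|\nabla\tau\|_{H^{-1}}$. Let $G$ be a Lipschitz vector field on the unit ball of $\mathbb R^k$, $k\ge2$, and put $\tau=(\operatorname{div}G)/k$ and $E=\nabla G-\tau I$. Then $\partial_i\tau=\partial_jE_{ji}-\partial_iE_{jj}$ for each $j\ne i$. Hence

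$$\|\tau-\bar\tau\|_{L^2}\le C\|\nabla G-\tau I\|_{L^2}.\tag{8}$$

## 3. Local structure of solutions

Call $\bar x$ a *regular point* of a solution if the parameters in (5) can be chosen so that $(a,w,P)$ has an essential limit $(\bar a,\bar w,\bar P)$ at $\bar x$ with $\bar P\ne0$. Rotate $y$ so that $\bar w$ is the last coordinate vector, and write $y=(z,h)\in\mathbb R^{d-1}\times\mathbb R$.

**Lemma 2.** *Let $n\ge4$. Each regular point of a solution has a neighborhood on which $S\ne0$ a.e., $w$ is continuous, and one of the following holds.*

(a) *(Round case.) There is a $y_0$ such that, for a suitable choice of sign, $w=(y-y_0)/r$ with $r=\|y-y_0\|>0$. The functions $P,Q$ depend only on $\lambda_\pm=t\pm r$. With $\partial_\pm=\partial/\partial\lambda_\pm$, they satisfy, in the sense of distributions,*

$$\partial_-P=\frac Q{2r},\qquad\partial_+Q=-\frac P{2r}.\tag{9}$$

(b) *(Flat case.) The function $a$ is constant. There are bi-Lipschitz coordinates $x(t,s,z)=(t,z,\eta(t,s,z))$, with $\eta$ affine in $z$ and $\eta_s>0$. The vector $w$ is normal to the graphs of $\eta(t,s,\cdot)$, and $\eta_sS$ is independent of $z$. If $\eta_s$ is independent of $z$, then $w$ is constant.*

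*Proof.* Replace $F$ by $(F-\bar ax)/\bar P$, translate and rescale. We may then assume that $\bar x=0$ and that

$$|a|,\ \|w-\bar w\|,\ |P-1|\le\epsilon,\qquad|Q|\le C$$

a.e. on $\{|t|,\|z\|,|h|<2\}$. Here $\epsilon$ is as small as we wish, and constants $C$ do not depend on it.

*Step 1: leaves.* For $|\mu|\le2\epsilon$, put $\rho_\mu=u+V_d-\mu h$. Then

$$\nabla_y\rho_\mu=(c+\beta w_d)w+(a-\mu)\bar w=\bar w+O(\epsilon).$$

Take a point with $|t|,|h|<\frac12$ and $\|z\|\le 1$. Over $\|z\|\le1$, the level set of $\rho_\mu(t,\cdot)$ through this point is a graph $h=\eta(z)$ of slope $O(\epsilon)$. It depends continuously on the point and on $\mu$.

For fixed $\mu$, the chain rule holds a.e. on a.e. graph. A tangent vector $v$ satisfies $(c+\beta w_d)\langle w,v\rangle=-(a-\mu)v_d$ and $|v_d|\le C\epsilon\|v\|$. Therefore

$$(\nabla F-\mu I)(0,v)=(a-\mu)\big((0,v)+O(\epsilon)\|v\|\big).\tag{10}$$

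Let $G(z)$ consist of the first $d-1\ge2$ components of $V-\mu y$ on the graph, and define $\tau$ as in (8). By (10), $\tau=(a-\mu)(1+O(\epsilon))$ and $\|\nabla G-\tau I\|\le C\epsilon|\tau|$. For small $\epsilon$, (8) gives $\|\tau\|_{L^2}\le C|\bar\tau|$. Using (10) again, we obtain

$$\big\|\nabla_z\big[(F-\mu x)(t,z,\eta(z))\big]\big\|_{L^2}\le C|\bar\tau|.\tag{11}$$

The mean $\bar\tau$ is a boundary integral of $G$, so it depends continuously on the graph and on $\mu$. The left side of (11) is lower semicontinuous. Hence (11) holds for every graph.

Now $\bar\tau\ge0$ for $\mu=-2\epsilon$ and $\bar\tau\le0$ for $\mu=2\epsilon$. So through each point under consideration there passes a graph on which $F-\mu x$ is constant for some $\mu$. We call it a *leaf*.

Consider leaves $\eta,\eta'$ with parameters $\mu,\mu'$, passing through two points at distance $\delta$. Put $\Delta=\sup|\eta-\eta'|$. Comparing the first $d-1$ components of $V$ on the two leaves gives $|\mu-\mu'|\le C(\delta+\Delta)$. The function $\rho_\mu$ is constant on the first leaf and oscillates by at most $C\epsilon|\mu-\mu'|$ on the second. Hence $\Delta\le C(\delta+\epsilon|\mu-\mu'|)$. Together these give

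$$\Delta+|\mu-\mu'|\le C\delta.$$

Thus the leaf through a point is unique. Labeling leaves by $t$ and $s=\eta(0)$, with $|t|,|s|<\frac14$, gives bi-Lipschitz coordinates $x(t,s,z)$ with $\eta_s\ge1/C$. In these coordinates

$$F=A(t,s)x+B(t,s),$$

where $A$ and $B$ are Lipschitz.

*Step 2: shape of the leaves.* At a.e. point, the vectors tangent to the leaf are eigenvectors of $\nabla F$ for the eigenvalue $A$. Some nonzero one is orthogonal to $(0,w)$, so $A=a$. Since $P\ne0$, it follows that $w$ is normal to the leaf. With $\mathrm d$ denoting the differential in $(t,s)$, we get

$$S\,\mathrm dx=x\,\mathrm dA+\mathrm dB.\tag{12}$$

The vectors $x_t,x_s$ span a complement of the tangent space of the leaf, and $S\ne0$. By (5), the $y$-components of $Sx_t$ and $Sx_s$ are multiples of $w$ and are not both zero. So on a.e. leaf some nonzero field $\kappa y+v$, with $\kappa,v$ constant, is normal. Then $\frac\kappa2\|y\|^2+\langle v,y\rangle$ is constant on that leaf. By continuity, every leaf is a piece of a sphere or of a hyperplane in $\mathbb R^d$.

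Suppose that all leaves are flat. A normal field $\kappa y+v$ then has $\kappa=0$, so $A$ is constant. By (12), the quantities $\eta_sP$, $\eta_sQ$ and $(1+w_d\eta_t)P$ are independent of $z$. If $\eta_s$ is independent of $z$, then so is $\eta_t$, and $\nabla_z\eta$ is constant. This proves (b).

*Step 3: the spheres are concentric.* Near a curved leaf, write $y=y_0+Rw$. The center $y_0$ and the signed radius $R$ are Lipschitz in $(t,s)$, because they are smooth functions of $d+1$ affinely independent points of the leaf. The $y$-component of (12) is normal, so it equals $Rw\,\mathrm dA$. Put

$$\lambda_\pm=t\pm R,\qquad\vartheta_\pm=\mathrm d(u\pm RA)-A\,\mathrm d\lambda_\pm.$$

The forms $\vartheta_\pm$ depend only on $(t,s)$. Pairing (12) with $e_\pm$ gives the first two of the identities

$$\vartheta_+=P(\mathrm d\lambda_++\langle w,\mathrm dy_0\rangle),\quad\vartheta_-=Q(\mathrm d\lambda_--\langle w,\mathrm dy_0\rangle),\quad2R\,\mathrm dA=\vartheta_+-\vartheta_-,\tag{13}$$

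and the third follows from the definitions.

We have $\vartheta_+(\partial_s)=Pw_d\eta_s\ne0$. Along a leaf, $w$ ranges over an open part of the unit sphere. Hence $\mathrm d\lambda_+$ and all components of $\mathrm dy_0$ are multiples of $\vartheta_+$. Let $w^*$ be the normal at an interior point of the given leaf, and put $\chi=\lambda_++\langle w^*,y_0\rangle$. Then $\chi_s$ is a value of $w_d\eta_s$, so it is bounded below by a positive constant. Thus $(t,\chi)$ are local bi-Lipschitz coordinates, in which $\lambda_+$ and $y_0$ depend only on $\chi$. Since $\lambda_-=2t-\lambda_+(\chi)$, we may equally use $(\lambda_-,\chi)$.

In the latter coordinates, the second identity in (13) shows that $Q$ and $Q\langle w,y_0'(\chi)\rangle$ are constant on a.e. leaf. Hence $Qy_0'=0$ and

$$\mathrm d(u-RA)=(A+Q)\,\mathrm d\lambda_-.$$

So $A+Q$ depends only on $\lambda_-$.

Suppose that $y_0'\ne0$ on a set $Z$ of values of $\chi$ of positive measure. For $\chi\in Z$ we have $Q=0$, so $A$ is independent of $\chi\in Z$. Thus $\partial_\chi A=0$ a.e. there. But there $2R\,\mathrm dA=\vartheta_+$ is a nonzero multiple of $\mathrm d\chi$. This contradiction shows that $y_0$ is locally constant.

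Each component of the set of curved leaves is therefore both open and closed in the parameter square. So all leaves are curved and concentric. Now (13) shows that $A+P$ depends only on $\lambda_+$, and that $2R\,\mathrm dA=P\,\mathrm d\lambda_+-Q\,\mathrm d\lambda_-$. After changing the sign of $w$ if $R<0$, we obtain (9). $\square$

## 4. Piecewise continuously differentiable solutions

In this section $n\ge4$ and $F$ is a piecewise $C^1$ solution. Let $U$ be the union of the neighborhoods given by Lemma 2. Fix countably many of them that cover $U$. Overlapping neighborhoods have the same field $\pm w$, so they are of the same type. Every point at which $\nabla F$ is continuous and $S\ne0$ is regular. Hence $S=0$ a.e. outside $U$.

**Lemma 3.** *Let a generic curve arrive at $x$ with tangent vector $v$. Suppose that the limit of $\nabla F$ along the curve has the form (5), with $P\ne0$ and $v\perp e_+$. Then $x\in U$. The same holds with $Q,e_-$ in place of $P,e_+$.*

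*Proof.* This is clear if $\nabla F$ is continuous at $x$. Otherwise $x$ lies on some $H_j$, with normal $\nu$. The two one-sided Jacobians belong to $\mathcal J$ and agree on $\nu^\perp$, so they differ by a multiple of $\nu\nu^T$. Since $\langle v,\nu\rangle\ne0$, Lemma 1 shows that $\nu$ is parallel to $e_-$. The two Jacobians therefore share $(a,w,P)$, and $x$ is regular. $\square$

**Lemma 4.** *In every flat neighborhood, $w$ is constant.*

*Proof.* Extend $\eta$ affinely to all $z\in\mathbb R^{d-1}$. If the claim fails, then, say, $\partial_{z_1}\eta_s\ne0$ on a set of parameters $(t,s)$ of positive measure. On a smaller set of positive measure, the coefficients of $\eta$ agree with $C^1$ functions, and so do their derivatives [6]. The corresponding $C^1$ version of $x(t,s,z)$ is a local diffeomorphism where $\eta_s>0$. Hence we can choose a $z_1$-line that starts in the neighborhood and, while $\eta_s>0$, is generic and meets a prescribed null set in zero length. For that null set we take the exceptional points and leaves of all the fixed neighborhoods.

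Follow this line toward the zero of the affine function $\eta_s$. As long as it stays in $U$, it runs in flat leaves with the same normal $w$. By Lemma 2(b), $1/P$ is affine along it. So $\eta_sP$ remains a nonzero constant. By Lemma 3, the line cannot leave $U$ while $\eta_s>0$. Thus $P$ is unbounded on a bounded set, although $F$ is locally Lipschitz. $\square$

**Proposition 1.** *For $n\ge4$, every piecewise $C^1$ solution has the form (3) or (4).*

*Proof.* By Lemmas 2 and 4, $U$ is a disjoint union of countably many open sets $D$. There is one for each center $y_0$ and one for each direction $\pm w$ that occurs.

*Step 1: each $1_DS$ comes from a global solution.* Let $D$ be round, and take $w=(y-y_0)/r$ throughout $\{r>0\}$. Consider the circles traced by rotation about $y_0$ in a coordinate plane. On a.e. circle, $(P,Q)$ is constant and nonzero on each component of its intersection with $D$. By Lemma 3, such a component has no endpoint. Thus $1_DP$ and $1_DQ$ depend only on $(t,r)$.

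Next, along a.e. integral line of $\partial_-$, equation (9) makes $P$ locally Lipschitz inside $D$, with constants bounded on compact subsets of $\{r>0\}$. This line is parallel to $e_-$. By Lemma 3, $P$ tends to zero at every endpoint, with $r>0$, of a component of the line in $D$. So $1_DP$ is locally Lipschitz along the line. The same argument applies to $Q$ and $\partial_+$. Hence $(\tilde P,\tilde Q)=1_D(P,Q)$ satisfies (9) on the whole half-plane $r>0$.

By (9), the form $(\tilde P\,\mathrm d\lambda_+-\tilde Q\,\mathrm d\lambda_-)/2r$ is closed. Write it as $\mathrm d\tilde a$. Then $\tilde a+\tilde P$ depends only on $\lambda_+$, and $\tilde a+\tilde Q$ only on $\lambda_-$. Suitable primitives $f_\pm$ of these locally bounded functions satisfy

$$2r\tilde a=f_+(\lambda_+)-f_-(\lambda_-).$$

The function $\tilde a=f_+'-\tilde P$ is locally bounded up to $r=0$, so $f_+=f_-=:f$. By (7), $1_DS$ is the $S$-part of the Jacobian of $f^{\rm soc}(x-(0,y_0))$.

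If $D$ is flat, then locally $\nabla\langle e_+,F-ax\rangle=Pe_+$, so $P$ depends only on $\langle e_+,x\rangle$. The same holds for $Q$ and $e_-$. The argument above, with translations in place of rotations, shows that $1_DS$ comes from a mapping (4).

*Step 2: there is at most one $D$.* Each $D$ determines a family of concentric spheres or parallel hyperplanes in $\mathbb R^d$. Call a member *active* at time $t$ if it lies in the essential support of $(1_DS)(t,\cdot)$. The sets $D$ are disjoint. By Fubini's theorem, for a.e. $t$, active members of different families do not cross transversally.

For round $D$, the support $\Lambda$ of the distribution $f''$ is nonempty. For $\lambda\in\Lambda$, the sphere $r=|t-\lambda|$ is active for a.e. $t$. Otherwise $\tilde a(t,\cdot)$ would be constant near that radius, and $f$ would be affine near $\lambda$. For flat $D$, some moving hyperplane $\langle w,y\rangle=t-\lambda'$ is active, for a suitable sign of $w$.

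Suppose that there are two sets $D$.

- Two flat families always cross.
- A round family centered at $0$ and a flat family cross when $|t-\lambda'|<|t-\lambda|$. This holds on an interval of times unless $\lambda=\lambda'$.
- Two round families whose centers are at distance $\ell>0$ cross for large $t$ if $|\lambda-\lambda'|<\ell$. They cross for $t$ near $(\lambda+\lambda')/2$ if $|\lambda-\lambda'|>\ell$.

If all choices of $\lambda,\lambda'$ fall in the exceptional cases, then one of the round families has $\Lambda=\{\lambda\}$. Its function $f$ is piecewise affine with a single kink, so all its spheres with $r>|t-\lambda|$ are active. For $t$ near $\lambda$, the other family has an active hyperplane, or an active sphere of radius near $\ell$. This crosses one of those spheres, a contradiction.

Thus $F$ differs from a mapping (3) or (4) by a mapping whose Jacobian is scalar a.e. Such a mapping is $\kappa x+\text{const}$, and it can be absorbed in (3) or (4). $\square$

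The restriction $n\ge4$ is needed. For $n=3$ and any smooth nonaffine $g$, the mapping $F(t,y_1,y_2)=(0,0,g(y_2))$ is a solution with $w=(1,0)$. It has neither form.

## 5. Lipschitz continuous solutions

Now let $n\ge3$. Call a smooth function $\Phi$ *axial* on an open set $D$ if $D$ is invariant under rotations about some line $\mathbb R\times\{y_0\}$, and $\Phi=\phi(t,r)+\text{affine}$ on $D$, where $r=\|y-y_0\|$. For $r>0$ and $w=(y-y_0)/r$,

$$\nabla^2\Phi=aI+\sigma ee^T+Pe_+e_+^T+Qe_-e_-^T,$$

$$a=\phi_r/r,\quad\sigma=\phi_{tt}-\phi_{rr},\quad P=\phi_{rr}-a+\phi_{tr},\quad Q=\phi_{rr}-a-\phi_{tr}.\tag{14}$$

We call $\zeta_\Phi=(a,\sigma,P,Q)$ the *state* of $\Phi$. Clearly $\operatorname{dist}(\nabla^2\Phi,\mathcal J)\le|\sigma|$. A *ring* is the solid of revolution of an open square whose closure lies in $\{r>0\}$.

We remove the defect $\sigma$ by alternating two operations. Oscillations in $(t,r)$ move the defect to states with $P=Q=0$. A quadratic function with such a state is axial about *every* line parallel to $e$. We can therefore add bumps about new axes, and these lower the mean defect.

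For the bump, fix a smooth, nonzero, nonincreasing function $\varphi$ of $\|x\|^2$, with compact support in the open unit ball. Write $\langle\cdot\rangle$ for the mean over that ball, and normalize $\varphi$ so that $\langle a_\varphi\rangle=-1$. Since $\varphi_{tt}-\Delta_y\varphi=\sigma_\varphi-(n-2)a_\varphi$ has mean zero,

$$\langle\sigma_\varphi\rangle=-(n-2)\le-1.\tag{15}$$

For the oscillations, note that adding $\xi\xi^T$ to the $(t,r)$-Hessian, with $\xi=(1+k,\pm k)$, changes the state by $1+2k$ times

$$\Big(0,\,1,\,k,\,\frac{-k}{1+2k}\Big)\quad\text{or}\quad\Big(0,\,1,\,\frac{-k}{1+2k},\,k\Big).$$

Taking $k=\pm K$, with $K\ge5$, gives four vectors $v_1,\dots,v_4$. Their last two coordinates lie within distance $1$ of $(\pm K,0)$ and $(0,\pm K)$. So the convex hull of these four planar points contains the disc of radius $K/2$.

Let $g(P,Q)$ be the least value of $\sum\tau_i$, over $\tau_i\ge0$, for which $\sum\tau_iv_i$ has last coordinates $(-P,-Q)$. Then $g$ is sublinear, and

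$$\|(P,Q)\|/(K+1)\le g(P,Q)\le2\|(P,Q)\|/K.$$

Put $\pi(\zeta)=(a,\sigma+g(P,Q))$. By (15), we can fix $K$ so large that

$$\langle\pi(\zeta_\varphi)\rangle=(-1,-m),\qquad m\ge\tfrac12.\tag{16}$$

For $M>0$, let $\ell_\pm(a,\sigma)=M-\sigma\pm a/4$, and define

$$T=\{(a,\sigma):\sigma>0,\ \ell_+>0,\ \ell_->0\},\qquad\mathcal G=\{\zeta:\sigma>0,\ \pi(\zeta)\in T\}.$$

The set $\mathcal G$ is open and bounded. For large $M$ it contains any given bounded set of states with $\sigma>0$. By the definition of $g$, it has two further properties.

- **(G1)** If $\zeta\in\mathcal G$ and $0\le\tau<\sigma$, then $\zeta-\tau v_i\in\mathcal G$.
- **(G2)** Each $\zeta\in\mathcal G$ is joined to $(\pi(\zeta),0,0)$ by finitely many segments in $\mathcal G$, traversed in the directions $v_i$.

A *patch* is a pair $(D,\Phi)$ in which $D$ is bounded and $\Phi$ is axial on $D$ with states in $\mathcal G$. A smooth function is *admissible* on an open set if, up to a null set, that set is a countable disjoint union of patches. Their axes may differ. The *cost* of a patch is

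$$E(D,\Phi)=\inf\Big\{\int_D\operatorname{dist}(\nabla^2\Phi',\mathcal J):\ \Phi'\text{ admissible on }D,\ \Phi'-\Phi\in C_c^\infty(D)\Big\}.$$

If $\Phi'$ is a competitor with patches $D_j$, then

$$E(D,\Phi)\le\sum_jE(D_j,\Phi').\tag{17}$$

Indeed, one modifies $\Phi'$ on finitely many $D_j$ and uses the boundedness of $\mathcal G$ on the rest.

**Lemma 5.** *Every patch has cost zero.*

*Proof.* For $\zeta\in\mathcal G$, let $\Psi(\zeta)$ be the limit, as $\delta\to0$, of the supremum of $E(D,\Phi)/|D|$ over all patches whose states are within $\delta$ of $\zeta$. Then $\Psi$ is upper semicontinuous and $0\le\Psi\le\sigma$.

Let $\Theta>\Psi$ be bounded and continuous. Up to a null set, any patch can be tiled by small rings $D_j$ on which $E(D_j,\Phi)\le\int_{D_j}\Theta(\zeta_\Phi)$. Using (17) and letting $\Theta$ decrease to $\Psi$, we get

$$E(D,\Phi)\le\int_D\Psi(\zeta_\Phi).\tag{18}$$

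It remains to show that $\Psi=0$.

*Step 1: oscillations.* We claim that $\Psi$ is convex on each segment in $\mathcal G$ parallel to some $v_i$. Let $\zeta=\theta\zeta'+(1-\theta)\zeta''$ on such a segment, and take a patch with states within $\delta$ of $\zeta$. Add to $\phi$ the function

$$j^{-2}\,\omega(t,r)\,p\big(j\langle\xi,(t,r)\rangle\big),$$

where $\xi$ corresponds to $v_i$. Here $0\le\omega\le1$ is a cutoff, compactly supported in $D\cap\{r>0\}$ and equal to $1$ on nearly all of $D$. The function $p$ is smooth and periodic. Its second derivative stays between the two values that move $\zeta$ to $\zeta'$ and to $\zeta''$. It equals these values on fractions of the period arbitrarily close to $\theta$ and $1-\theta$.

By (14), for large $j$ the new states lie within $2\delta$ of the segment. They lie within $2\delta$ of $\zeta'$ and $\zeta''$ on nearly the fractions $\theta$ and $1-\theta$ of $D$. Apply (17) and (18), and let $\delta\to0$. Upper semicontinuity gives the claim.

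By (G1), each such segment extends backward until $\sigma=0$, where $\Psi$ tends to zero. So $\Psi$ is nondecreasing in the directions $v_i$. With $\psi(q):=\Psi(q,0,0)$ for $q\in T$, property (G2) yields

$$\Psi(\zeta)\le\psi(\pi(\zeta)).\tag{19}$$

*Step 2: change of axis.* Let $q\in T$ and $\zeta=(q,0,0)$. We claim that, for small $\epsilon>0$,

$$\psi(q)\le\langle\Psi(\zeta+\epsilon\zeta_\varphi)\rangle.\tag{20}$$

Fix a small $\theta>0$, and take a patch with states within $\delta$ of $\zeta$. Cover all but a fraction $\theta$ of it by finitely many disjoint rings. Choose each generating square smaller than its distance from the axis.

Let $a_0,\sigma_0$ be the values of $a,\sigma$ at the center of one square. Since $\phi_r=a_0r$ there, we can choose $k_1,k_2$ so that

$$\phi^0=\tfrac12(a_0+\sigma_0)t^2+\tfrac12a_0r^2+k_1t+k_2$$

agrees with $\phi$ to first order at the center. The second derivatives of $\phi-\phi^0$ are $O(\delta)$ on the square. Using a cutoff, replace $\phi$ by $\phi^0$ on the concentric square of relative side $1-\theta$. This changes the states by $O(\delta/\theta^2)$, so they remain in $\mathcal G$ for small $\delta$.

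On the inner ring, the new function is axial about every line parallel to $e$, with state $\zeta_0=(a_0,\sigma_0,0,0)$. Tile this ring, up to a null set, by disjoint balls with centers $x_i$ and radii $r_i$. On finitely many of them, filling all but a fraction $\theta$, add $\epsilon r_i^2\varphi((x-x_i)/r_i)$. Each modified ball is a patch about its own axis, with states distributed as $\zeta_0+\epsilon\zeta_\varphi$.

Apply (17) and (18). Then let $\delta\to0$, and afterwards $\theta\to0$. Upper semicontinuity and Fatou's lemma give (20).

*Step 3: a maximum principle.* By (19) and (20),

$$\psi(q)\le\langle\psi(q+\epsilon\pi(\zeta_\varphi))\rangle\tag{21}$$

for small $\epsilon>0$. Let $L=1/\ell_++1/\ell_-$. Suppose that $\psi\not\equiv0$. For small $\kappa>0$, the function $\psi-\kappa L$ then has a positive supremum. This is attained at some $q\in T$, because $\psi\le\sigma$ and $L$ tends to infinity at the two upper sides of $T$. Now (21) gives

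$$L(q)\le\langle L(q+\epsilon\pi(\zeta_\varphi))\rangle$$

for small $\epsilon>0$. By (16), the derivative of the right side at $\epsilon=0$ is

$$-\frac{m-1/4}{\ell_+(q)^2}-\frac{m+1/4}{\ell_-(q)^2}<0,$$

a contradiction. Hence $\psi=0$, and $\Psi=0$ by (19). $\square$

**Proposition 2.** *Let $n\ge3$, and let $\Phi_0\in C_c^\infty(\mathbb R^n)$ depend only on $(t,\|y\|)$. Then $\nabla\Phi_0$ is a uniform limit of solutions that have a common Lipschitz constant and vanish outside the support of $\Phi_0$. In particular, there are nonzero Lipschitz solutions with compact support.*

*Proof.* Let $D_\pm=\{r>0,\ \pm\sigma_{\Phi_0}>0\}$. Choose $M$ so that $(D_+,\Phi_0)$ is a patch. Let $\mathcal X$ be the $C^1$ closure of the set of functions that are admissible on $D_+$ and differ from $\Phi_0$ by an element of $C_c^\infty(D_+)$. This is a complete metric space, and its elements have uniformly bounded Hessians.

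The patches of an admissible function can be tiled by rings whose squares have side at most $\delta$. An admissible modification supported in these rings has $C^1$ norm $O(\delta)$. By Lemma 5, for every $\epsilon>0$ the set

$$\Big\{\Phi\in\mathcal X:\int_{D_+}\operatorname{dist}(\nabla^2\Phi,\mathcal J)<\epsilon\Big\}$$

is therefore dense in $\mathcal X$.

The mapping $\Phi\mapsto\nabla^2\Phi$, from $\mathcal X$ to $L^1$, is the pointwise limit of its mollifications, which are continuous. By Baire's theorem, its points of continuity are dense. At each of them, the density just proved forces $\nabla^2\Phi\in\mathcal J$ a.e. in $D_+$.

Treat $D_-$ in the same way, using $-\Phi_0$, and add the two corrections to $\Phi_0$. The gradient of each correction vanishes outside its own set $D_\pm$, so its Hessian vanishes a.e. there. Outside $D_+\cup D_-$ we already have $\nabla^2\Phi_0\in\mathcal J$ a.e. The gradient of the corrected function is the required solution. $\square$

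A mapping (3) or (4) with compact support is zero. So Prop. 1 fails for Lipschitz solutions in every dimension $n\ge4$.

## 6. Application to limits of solutions

Prop. 2 shows that the constraint $\nabla F\in\mathcal J$ is not preserved by uniform limits. For $n\ge5$ we can say exactly what remains of it.

**Proposition 3.** *Let $n\ge5$ and let $X$ be an $n\times n$ matrix. The mapping $x\mapsto Xx$ is a locally uniform limit of solutions with a common Lipschitz constant if and only if $X\in\mathcal J+\mathbb R\,ee^T$.*

*Proof.* "If". Let $X\in\mathcal J_w+\mathbb R\,ee^T$. By (14), there is a $\Phi_0$ as in Prop. 2 with Hessian $X$ at $\bar x=(0,w)$. Let $F_k\to\nabla\Phi_0$ be the solutions given there. The mappings

$$x\mapsto\big(F_k(\bar x+\delta x)-\nabla\Phi_0(\bar x)\big)/\delta$$

are solutions with the same Lipschitz constant. A diagonal sequence with $k\to\infty$ and $\delta\to0$ converges locally uniformly to $Xx$.

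"Only if". The Jacobians converge weakly\* to $X$, so $X$ is symmetric. Write $X=\begin{bmatrix}b&v^T\\ v&H\end{bmatrix}$. In every orthonormal basis of $\mathbb R^d$, the minors

$$H_{13}H_{24}-H_{14}H_{23},\qquad v_1H_{23}-v_2H_{13}$$

vanish on $\mathcal J$. Minors of Jacobians converge weakly\* along uniformly Lipschitz, locally uniformly convergent sequences [3]. So both minors vanish for $X$.

Let $h_i$ be the eigenvalues of $H$, with orthonormal eigenvectors $q_i$. For distinct $i,j,k,l$, take $(q_i\pm q_j)/\sqrt2$ as the first and third basis vectors, and $(q_k\pm q_l)/\sqrt2$ as the second and fourth. The first minor gives $(h_i-h_j)(h_k-h_l)=0$. Hence at least $d-1$ eigenvalues coincide, and $H=aI+\beta ww^T$.

The second minor now reads $\beta w_3(v_1w_2-v_2w_1)=0$ in every orthonormal basis. So either $v$ is parallel to $w$, or $\beta=0$ and $w$ can be chosen parallel to $v$. Thus $X\in\mathcal J+\mathbb R\,ee^T$. $\square$

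The "if" part holds for all $n\ge3$. We have not determined all linear limits for $n=3,4$. We also do not know whether Prop. 1 extends from piecewise $C^1$ solutions to all semismooth ones.
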